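\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\FF{\mathbb{F}}
\def\Bin{\mathrm{Bin}}
\def\pto{\stackrel{p}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On Bootstrap Percolation in the Directed\\ Configuration Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bootstrap percolation on a random directed graph with given degrees is a model for the spread of firing in a culture of neurons. Amini found the limiting fraction of fired neurons when the degree distribution converges together with its mean, and the largest root of an explicit function is either zero or not a local minimum. We give a short proof of this theorem. If the edges are sorted by the firing times of their tails, then their heads appear in uniformly random order. The firing process is therefore exactly the iteration of a random monotone function of one variable, and the weak law of large numbers finishes the proof. The same formula covers both cases. When the root is zero, it corrects the original statement for neurons that have no outputs and too few inputs.
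\end{abstract}

\section{Introduction}
When part of a culture of neurons is stimulated electrically, the activity may remain limited or may invade almost the whole culture \cite{BSMT}. Cohen et al.~\cite{Cohen} explained this by a mean-field analysis of bootstrap percolation on a random directed graph. Amini \cite{Amini} made the prediction rigorous by extending the work of Balogh and Pittel \cite{BP} and applying Wormald's differential equation method \cite{Wormald}. The simplest earlier proof that we know is due to Amini, Cao and Sulem \cite{ACS}, who allow more general thresholds and require a positive derivative at a nonzero root. It follows the method of Janson and Luczak \cite{JL} for the $k$-core; see Lelarge \cite{Lelarge} for undirected cascades. That proof replaces the dynamics by an edge-by-edge exploration, embeds the exploration in a continuous-time death process, proves laws of large numbers uniformly in time, and then finds the limit of a stopping time.

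The proof below needs none of these four steps. We keep the original dynamics and show, by a bijection, that it is exactly a recursion $r_{t+1}=H(r_t)$, where $H$ is a monotone function read off a uniform permutation. It is then enough to evaluate $H$ at finitely many points for the lower bound and at a single point for the upper bound.

Several of the ideas have antecedents. A recursion of this form is Granovetter's model for a fully mixed population \cite{Gran}, and the representation of an epidemic by a random monotone function goes back to Sellke \cite{Sellke} and Scalia-Tomba \cite{ST}. Como, Rossi and Fagnani \cite{CRF} obtained the limiting recursion for finitely many rounds on the directed configuration model, using a branching process approximation. Our bijection is a counting form of the principle of deferred decisions, which underlies the explorations above. The binomial sample in Lemma~\ref{lem-lln} plays the role of the independent lifetimes of \cite{JL,ACS}, and the summation over degrees there is standard.

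We now describe the model. The neurons are the vertices $1,\dots,n$ of a directed multigraph. Fix $\alpha\in[0,1]$ and an integer $\Omega\geq1$, and let $\FF(t)$ be the set of neurons that have fired by time $t$. Each neuron belongs to $\FF(0)$ with probability $\alpha$, independently of the other neurons and of the graph, and
\begin{equation}\label{eq-dyn}
\FF(t+1)=\FF(t)\cup\{i:\text{ at least $\Omega$ edges go from $\FF(t)$ to $i$}\}.
\end{equation}
Parallel edges are counted with multiplicity, as in the proof in \cite{Amini}. The remark at the end shows that counting them only once gives the same limit. We study
\[
\FF(\infty):=\bigcup_{t\geq0}\FF(t)\qquad\text{and}\qquad \Phi_n(\alpha):=n^{-1}\,\EE|\FF(\infty)| .
\]

\subsection{Notation and definitions}
Neuron $i$ owns a set $W_i^+$ of $d_i^+$ incoming half-edges and a set $W_i^-$ of $d_i^-$ outgoing half-edges. The degrees depend on $n$ and satisfy $\sum_i d_i^+=\sum_i d_i^-=:m$. Put $W^\pm=\bigcup_i W_i^\pm$. The $m!$ bijections between $W^-$ and $W^+$ are called \emph{configurations}. Each matched pair of half-edges forms a directed edge, and a uniformly random configuration gives the multigraph $CM(n,\mathbf d_n^+,\mathbf d_n^-)$.

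Let $P_n(j,k)$ be the fraction of neurons with in-degree $j$ and out-degree $k$. Our assumption on the degrees is that of \cite{Amini}.

\begin{condition}\label{cond}
There is a probability distribution $P$ on pairs of nonnegative integers such that, as $n\to\infty$,
\begin{enumerate}
\item $P_n(j,k)\to P(j,k)$ for all $j,k$;
\item $\sum_{j,k}jP(j,k)=\sum_{j,k}kP(j,k)=:\lambda\in(0,\infty)$;
\item $m/n\to\lambda$.
\end{enumerate}
\end{condition}

For a set $U$ of neurons, let $d^-(U)=\sum_{i\in U}d_i^-$. We write $\pto$ for convergence in probability, and w.h.p.\ for ``with probability tending to $1$''.

\subsection{Statement of result}
Let $(D_{in},D_{out})$ have law $P$, and for $y\in[0,1]$ put
\[
f_\alpha(y):=\lambda y-(1-\alpha)\,\EE\big[D_{out}\,\mathbf 1(\Bin(D_{in},1-y)<\Omega)\big].
\]
This function is continuous and $f_\alpha(0)\leq0\leq f_\alpha(1)$, so it has a largest root $y^*\in[0,1]$.

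\begin{theorem}\label{thm-main}
Let $CM(n,\mathbf d_n^+,\mathbf d_n^-)$ satisfy Condition~\ref{cond}. Suppose that either
\begin{enumerate}
\item $y^*=0$, or
\item $y^*>0$ and $y^*$ is not a local minimum point of $f_\alpha$.
\end{enumerate}
Then $|\FF(\infty)|/n\pto\Phi(\alpha)$ and $\Phi_n(\alpha)\to\Phi(\alpha)$, where
\[
\Phi(\alpha):=1-(1-\alpha)\,\PP\big(\Bin(D_{in},1-y^*)<\Omega\big).
\]
In case 1, $\Phi(\alpha)=1$ if and only if
\begin{equation}\label{eq-sinks}
(1-\alpha)\,\PP(D_{in}<\Omega,\ D_{out}=0)=0 .
\end{equation}
\end{theorem}

This is Theorem 1 of \cite{Amini}, with one necessary correction. In case 1, the arXiv version of that paper asserts that the limit is $1$ without assuming \eqref{eq-sinks}. Its proof infers from $y^*=0$ that $D_{in}\geq\Omega$ almost surely, but $f_\alpha$ gives no weight to neurons of out-degree zero. Theorem~\ref{thm-main} yields the original assertion in every case in which it is true.

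\subsection{Example}
Condition~\ref{cond} and $y^*=0$ do not imply \eqref{eq-sinks}. Take $\Omega=1$, $0<\alpha<1$ and $P(0,0)=P(1,1)=1/2$. Then $f_\alpha(y)=\alpha y/2$, so $y^*=0$. However, about half of the neurons are isolated, and these fire only if they are stimulated directly. The limit is $(1+\alpha)/2<1$.

\subsection{Organization of the paper}
Section~\ref{sec-sort} reduces the dynamics to a recursion in one variable, and Section~\ref{sec-lln} computes the limit of one step of that recursion. Theorem~\ref{thm-main} is deduced in Section~\ref{sec-proof}.

\section{Preliminaries}
\subsection{Sorting the edges}\label{sec-sort}
Fix a numbering of $W^-$. Run the dynamics \eqref{eq-dyn}, and sort the outgoing half-edges by the time at which their owner fires. Those whose owner never fires come last, and ties are broken by the numbering. Let $e_r\in W^+$ be the partner of the $r$-th half-edge in this order. Then $\sigma=(e_1,\dots,e_m)$ is an ordering of $W^+$. For $0\leq r\leq m$, define
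\[
S(r):=\FF(0)\cup\big\{i:\ |W_i^+\cap\{e_1,\dots,e_r\}|\geq\Omega\big\},
\qquad H(r):=d^-(S(r)).
\]
Both $S$ and $H$ are nondecreasing, and both are determined by $\sigma$ and $\FF(0)$. Put
\[
r_0:=0,\qquad r_{t+1}:=H(r_t).
\]
By monotonicity, $r_0\leq r_1\leq\dots\leq m$.

\begin{lemma}\label{lem-sort}
We have $\FF(t)=S(r_t)$ for every $t\geq0$. Moreover, $\sigma$ is a uniformly random ordering of $W^+$, independent of $\FF(0)$.
\end{lemma}

\begin{proof}
Clearly $\FF(0)=S(0)$. Suppose that $\FF(t)=S(r_t)$. The neurons of $\FF(t)$ own $H(r_t)=r_{t+1}$ outgoing half-edges. These come first in the sorted order, so their partners are $e_1,\dots,e_{r_{t+1}}$. Hence \eqref{eq-dyn} gives $\FF(t+1)=S(r_t)\cup S(r_{t+1})=S(r_{t+1})$.

Now fix $\FF(0)$. By the first assertion, $\sigma$ determines all the sets $\FF(t)$, and hence the sorted order of $W^-$. It therefore determines the configuration, which matches the $r$-th half-edge in that order with $e_r$. So the map from the $m!$ configurations to the $m!$ orderings of $W^+$ is injective, and thus bijective. Given $\FF(0)$, the configuration is uniform, and hence so is $\sigma$.
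\end{proof}

\subsection{A law of large numbers}\label{sec-lln}
For $x\in[0,1]$, let $p_j(x):=1-(1-\alpha)\PP(\Bin(j,x)<\Omega)$ and
\[
s(x):=\sum_{j,k}P(j,k)\,p_j(x),\qquad
h(x):=\frac1\lambda\sum_{j,k}kP(j,k)\,p_j(x).
\]
The series converge uniformly, so $s$ and $h$ are continuous nondecreasing maps of $[0,1]$ into itself.

\begin{lemma}\label{lem-lln}
Assume Condition~\ref{cond}. Let $R=R_n\in\{0,\dots,m\}$ be random variables, possibly depending on $\sigma$ and $\FF(0)$, such that $R/m\pto x$ for a constant $x$. Then
\[
|S(R)|/n\pto s(x)\qquad\text{and}\qquad H(R)/m\pto h(x).
\]
\end{lemma}

\begin{proof}
First let $R=B_x$, a $\Bin(m,x)$ variable independent of $(\sigma,\FF(0))$. By Lemma~\ref{lem-sort}, the set $\{e_1,\dots,e_R\}$ contains each element of $W^+$ independently with probability $x$, and it is independent of $\FF(0)$. The sets $W_i^+$ are disjoint, so the events $\{i\in S(R)\}$ are independent. The number $N_{jk}$ of neurons in $S(R)$ with degrees $(j,k)$ therefore has law $\Bin(nP_n(j,k),p_j(x))$, and
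\[
N_{jk}/n\pto P(j,k)\,p_j(x).
\]
Given $\epsilon>0$, choose a finite set $K$ with $\sum_{(j,k)\notin K}(1+k)P(j,k)<\epsilon$. By Condition~\ref{cond}, for all large $n$,
\begin{equation}\label{eq-tail}
\sum_{(j,k)\notin K}(1+k)P_n(j,k)=1+\frac mn-\sum_{(j,k)\in K}(1+k)P_n(j,k)<\epsilon .
\end{equation}
Since $N_{jk}\leq nP_n(j,k)$, the pairs outside $K$ contribute less than $\epsilon$ to each of $|S(R)|/n=\sum N_{jk}/n$ and $H(R)/n=\sum kN_{jk}/n$. These sums therefore converge in probability to $s(x)$ and $\lambda h(x)$. As $m/n\to\lambda$, the lemma holds for $B_x$.

For general $R$, let $\delta>0$, $a=\max(x-\delta,0)$ and $b=\min(x+\delta,1)$. Then w.h.p.\ $B_a\leq R\leq B_b$ (note that $B_0=0$ and $B_1=m$). On this event $S(B_a)\subseteq S(R)\subseteq S(B_b)$ and $H(B_a)\leq H(R)\leq H(B_b)$. Apply the first case to $B_a$ and $B_b$, and let $\delta\to0$, using the continuity of $s$ and $h$.
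\end{proof}

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}
The definitions give
\[
f_\alpha(1-x)=\lambda\,(h(x)-x).
\]
Thus $x^*:=1-y^*$ is the least fixed point of $h$, and $\Phi(\alpha)=s(x^*)$. Fix $\epsilon>0$.

\medskip\noindent\emph{Lower bound.}
Let $x_0=0$ and $x_{t+1}=h(x_t)$. This sequence is nondecreasing and bounded by $x^*$. Its limit is a fixed point of $h$, and so equals $x^*$. Lemma~\ref{lem-lln} and induction give $r_t/m\pto x_t$ for each fixed $t$, and hence
\[
|\FF(t)|/n=|S(r_t)|/n\pto s(x_t).
\]
Choosing $t$ with $s(x_t)>s(x^*)-\epsilon$, we obtain $|\FF(\infty)|/n>s(x^*)-\epsilon$ w.h.p.

\medskip\noindent\emph{Upper bound.}
In case 1, take $x=x^*=1$. In case 2, $f_\alpha$ is negative at points arbitrarily close to $y^*$, so we can take $x$ with $h(x)<x$ and $s(x)<s(x^*)+\epsilon$. Put $R=\lfloor xm\rfloor$. Then $H(R)\leq R$ w.h.p.: in case 1 because $R=m$, and in case 2 by Lemma~\ref{lem-lln}. On this event, $r_t\leq R$ implies $r_{t+1}\leq H(R)\leq R$. So $r_t\leq R$ for all $t$, and $\FF(\infty)\subseteq S(R)$. Since $|S(R)|/n\pto s(x)$, we obtain $|\FF(\infty)|/n<s(x^*)+\epsilon$ w.h.p.

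\medskip
Thus $|\FF(\infty)|/n\pto\Phi(\alpha)$, and bounded convergence gives $\Phi_n(\alpha)\to\Phi(\alpha)$. Finally, in case 1 the equation $f_\alpha(0)=0$ implies $(1-\alpha)\PP(D_{in}<\Omega,\,D_{out}>0)=0$. Hence $1-\Phi(\alpha)=(1-\alpha)\PP(D_{in}<\Omega)$ equals the left side of \eqref{eq-sinks}. \qed

\begin{remark}
The theorem also holds if a neuron needs $\Omega$ \emph{distinct} fired in-neighbours. Let $\FF'(t)$ be this process, started from $\FF(0)$. By induction $\FF'(t)\subseteq\FF(t)$, so the upper bound persists. For the lower bound it suffices to show that $U_t:=\FF(t)\setminus\FF'(t)$ satisfies $|U_t|/n\pto0$ for each fixed $t$.

By \eqref{eq-tail}, for every $\epsilon>0$ there is a constant $C$ such that $d^-(U)\leq C|U|+\epsilon n$ for all large $n$ and all $U$. In particular, $\Delta:=\max_i d_i^-=o(n)$. The partners of two given incoming half-edges have the same owner with probability at most $\Delta/m\to0$. By \eqref{eq-tail} again, the number $Z$ of neurons that receive parallel edges has mean $o(n)$. A neuron of $U_{t+1}$ lies in $U_t$, or receives parallel edges, or receives an edge from $U_t$. Hence $|U_{t+1}|\leq|U_t|+Z+d^-(U_t)$, and the claim follows by induction from $U_0=\emptyset$.
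\end{remark}

\end{document}
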